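# A SHORT PROOF OF LIPSCHITZ DEPENDENCE ON THE PARAMETER IN THE PASCOLETTI–SERAFINI SCALARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sterna-Karwat's theorem on the scalarization of vector optimization problems in normed spaces. Under her convexity, closedness, interiority and boundary assumptions, the maximal values depend in a locally Lipschitz way on the scalarization parameter. So do the solutions, if the solution multifunction is upper continuous and the objective has a local Lipschitz inverse. Both the Lipschitz estimate and the maximality follow from one elementary inequality for the distance to the complement of a convex set.

2020 *Mathematics subject classification*: 90C29, 90C31, 52A05.

## 1. Introduction

This note deals with the maximization of a mapping $f$ from a set $X$ into a normed space ordered by a convex cone $C$. The method of Pascoletti and Serafini [6] follows a line $p+tq$ to its last point in $A=f(X)-C$. Sterna-Karwat studied the continuity of this point as a function of $(p,q)$ in [10]. In [11] she proved that the dependence is locally Lipschitz when $A$ is closed and convex and the line meets its relative interior. With further assumptions, recalled below, this gave her main results: Lipschitz dependence of maximal values and of solutions [11, Theorems 3.1 and 4.1].

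The proof in [11] moves $p$ into the relative interior of $A$ by a change of parameter. It then estimates the Minkowski functional of $A-p$ at $q$, separately in each variable, and passes to the reciprocal. Maximality is quoted from [10]. Lipschitz properties for a fixed direction $q$ were studied later by Tammer and Zălinescu [12] and by Nam and Zălinescu [5].

Here we compare two lines *at the moment when the first of them leaves $A$*. One is then on the boundary, while the other is at a depth at least proportional to the time it has left in $A$. That time is therefore bounded by a multiple of the distance between the two points. This treats $p$ and $q$ together and needs no change of parameter, Minkowski functional or reciprocal. The same depth inequality gives maximality (Section 3). The results on solutions (Section 4) and on differentiability (Section 5) then follow as in [11]. No hypothesis is added to those of [11], and Sections 3 and 4 rely on no outside result.

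The depth inequality is classical. It is a quantitative form of the line segment principle [8, Theorem 6.1], and a special case of the concavity of the distance to the complement of a convex set (see [3]). Convex combinations with an interior ball also underlie Robinson's error bound [7]. The closest argument we know is that of Bridges [2]. He proves constructively that the point where a segment crosses the boundary of a bounded open convex set is uniformly continuous in the end points, provided the inner end point stays uniformly inside. His modulus of continuity is linear. He builds one ball inside the set and one outside, and shows that the perturbed segment meets both. Our choice of the moment of comparison removes the outer ball and both perturbation computations.

## 2. Preliminaries

Let $Y$ be a real normed space and $C\subseteq Y$ a convex cone: $C\ne\emptyset$, $C+C\subseteq C$ and $tC\subseteq C$ for $t>0$. Let $X$ be a set and $f:X\to Y$ a mapping. A value $y\in f(X)$ is *$C$-maximal* if $f(X)\cap(y+C)\subseteq\{y\}$. A point $x\in X$ is *$C$-maximal* if $f(x)$ is.

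Put $A=f(X)-C$. For $(p,q)\in Y\times\operatorname{span}C$, the scalar problem of [6] is to maximize $t$ subject to $x\in X$ and $f(x)\in p+tq+C$. Its value is

$$m(p,q)=\sup\{t\in\mathbf R: p+tq\in A\}.$$

Let $M$ be the set on which $m$ is finite. For $(p,q)\in M$ put

$$g(p,q)=p+m(p,q)q,\qquad S(p,q)=\{x\in X: f(x)\in g(p,q)+C\}.$$

Thus $S(p,q)$ is the solution set of the scalar problem.

We write $E$ for the affine hull of $A$ and $\operatorname{ri}A$ for the interior of $A$ in $E$. The following is assumed throughout.

**(H1)** *The set $A$ is closed and convex, $(p_0,q_0)\in M$, and the line $p_0+\mathbf Rq_0$ meets $\operatorname{ri}A$.*

Let $Y_0$ be the linear subspace parallel to $E$. Each $c\in C$ is the difference of two points $f(x)-c$ and $f(x)-2c$ of $A$, so $\operatorname{span}C\subseteq Y_0$. By (H1) it follows that $E=p_0+Y_0$. Moreover, $p+\mathbf Rq\subseteq E$ for all $(p,q)\in E\times\operatorname{span}C$.

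Below, $U$ denotes an open neighbourhood of $p_0$ in $E$, and $V$ a bounded open neighbourhood of $q_0$ in $\operatorname{span}C$. If $\operatorname{span}C=Y$, then $E=Y$ and both are neighbourhoods in $Y$.

Since $m(p_0,q_0)$ is finite, $A\neq E$. Define the *depth* of $y\in E$ by

$$d(y)=\operatorname{dist}(y,E\setminus A).$$

Like any distance function, $d$ is Lipschitz with constant $1$. It is positive exactly on $\operatorname{ri}A$, so the relative boundary of $A$ is $\partial A=\{y\in A:d(y)=0\}$.

## 3. Lipschitz dependence of maximal values

**LEMMA 3.1.** *If $u,v\in A$ and $0<\lambda\le1$, then*

$$d(\lambda u+(1-\lambda)v)\ge\lambda\, d(u).\tag{1}$$

**PROOF.** The open ball in $E$ with centre $u$ and radius $d(u)$ lies in $A$. By convexity, so does its image under $y\mapsto\lambda y+(1-\lambda)v$. This image is the open ball in $E$ with centre $\lambda u+(1-\lambda)v$ and radius $\lambda d(u)$. ∎

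**PROPOSITION 3.1.** *Under* (H1) *there is a neighbourhood $U\times V\subseteq M$ on which $m$ and $g$ are Lipschitz and $g$ takes its values in $\partial A$.*

**PROOF.** Choose $a\in\mathbf R$ and $r>0$ with $d(p_0+aq_0)>r$, and choose $b>m(p_0,q_0)$. The conditions

$$d(p+aq)>r,\qquad p+bq\notin A$$

are open, so they hold on some $U\times V$. For $(p,q)\in U\times V$, the set $\{t:p+tq\in A\}$ is a closed interval that contains $a$ but not the larger number $b$. Hence $a\le m(p,q)<b$ and $g(p,q)\in\partial A$.

Take $(p_i,q_i)\in U\times V$, $i=1,2$, and put $t_i=m(p_i,q_i)$. To estimate $|t_1-t_2|$ we may suppose that $t_2<t_1$. Then $t_2=\lambda a+(1-\lambda)t_1$, where $\lambda=(t_1-t_2)/(t_1-a)\in\,]0,1]$. Applying (1) on the first line, and then using $d(p_2+t_2q_2)=0$, we get

$$\frac{t_1-t_2}{t_1-a}\,d(p_1+aq_1)\;\le\; d(p_1+t_2q_1)\;\le\;\|(p_1+t_2q_1)-(p_2+t_2q_2)\|.\tag{2}$$

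Therefore

$$|t_1-t_2|\le\frac{b-a}{r}\Big(\|p_1-p_2\|+\max\{|a|,|b|\}\,\|q_1-q_2\|\Big).$$

So $m$ is Lipschitz on $U\times V$. Since $m$ and $q$ are bounded there, $g=p+mq$ is Lipschitz too. ∎

Neither inequality in (2) can be improved. In the example $A=\,]-\infty,1]$ of [11], with $q_1,q_2>0$, all three members equal $q_1(t_1-t_2)$.

For maximality we use the boundary condition of [11].

**(H2)** *There is a set $Q\subseteq Y$ with $g(p_0,q_0)\in\operatorname{int}Q$ such that $\partial A\cap Q$ contains no segment $[y,y+c]$ with $c\in C\setminus\{0\}$.*

The next statement is in substance Proposition 3.2 of [11], which is quoted there from [10]. We derive it from (1), without claiming that the argument differs from the original one.

**PROPOSITION 3.2.** *Under* (H1) *and* (H2), *every $y\in\partial A\cap\operatorname{int}Q$ satisfies $f(X)\cap(y+C)=\{y\}$.*

**PROOF.** The intersection is nonempty because $y\in A$. Let $f(x)=y+c$ with $x\in X$ and $c\in C$. For $0\le t<1$, the points $y\pm tc=f(x)-(1\mp t)c$ lie in $A$ and have midpoint $y$. By (1), $d(y+tc)\le2d(y)=0$. Thus $[y,y+\varepsilon c]\subseteq\partial A\cap Q$ for small $\varepsilon>0$, and (H2) forces $c=0$. ∎

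We now obtain [11, Theorem 3.1].

**THEOREM 3.1.** *Assume* (H1) *and* (H2). *There are neighbourhoods $U$ of $p_0$ in $p_0+Y_0$ and $V$ of $q_0$ in $\operatorname{span}C$ such that $g$ is defined and Lipschitz on $U\times V$. For every $(p,q)\in U\times V$, the point $g(p,q)$ is a $C$-maximal value of $f$, and*

$$S(p,q)=\{x\in X:f(x)=g(p,q)\}\ne\emptyset.\tag{3}$$

*When $\operatorname{span}C=Y$, the sets $U$ and $V$ are neighbourhoods in $Y$.*

**PROOF.** Shrink the neighbourhood in Proposition 3.1 until $g(U\times V)\subseteq\operatorname{int}Q$, and apply Proposition 3.2 to $y=g(p,q)$. ∎

## 4. Lipschitz dependence of solutions

Now let $X$ lie in a normed space $Z$, and let $f$ be defined on a neighbourhood of $X$. The multifunction $S$ is *upper continuous* at $(p_0,q_0)$ if each open set containing $S(p_0,q_0)$ also contains $S(p,q)$ for all $(p,q)\in M$ near $(p_0,q_0)$.

The next theorem is [11, Theorem 4.1]. There $f$ is assumed to be a homeomorphism near $S(p_0,q_0)$, but the continuity of $f$ is not needed.

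**THEOREM 4.1.** *Assume* (H1) *and* (H2), *and let $S$ be upper continuous at $(p_0,q_0)$. Suppose that $f$ is injective on a neighbourhood $G_0$ of $S(p_0,q_0)$ in $Z$, and that the inverse $\varphi:f(G_0)\to G_0$ is locally Lipschitz. Then $U$ and $V$ in Theorem 3.1 can be chosen so that $S(p,q)$ consists of a single point $s(p,q)$ for each $(p,q)\in U\times V$. This point is $C$-maximal, and $s:U\times V\to X$ is Lipschitz.*

**PROOF.** By (3), $g(p_0,q_0)\in f(G_0)$. Let $W$ be a neighbourhood of this point such that $\varphi$ is Lipschitz on $W\cap f(G_0)$. Shrink $U\times V$ until $g(p,q)\in W$ and $S(p,q)\subseteq G_0$ throughout. Then (3) gives $g(p,q)\in f(G_0)$ and $S(p,q)=\{\varphi(g(p,q))\}$. So $s=\varphi\circ g$ is Lipschitz and takes its values in $X$. These values are $C$-maximal because $f\circ s=g$. ∎

## 5. Differentiable dependence

For completeness we recover Proposition 5.1 and Theorems 5.1 and 5.2 of [11]. This step is the same as in that paper and uses three standard facts.

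(a) A Lipschitz mapping from an open subset of $\mathbf R^n$ into $\mathbf R^k$ is Fréchet differentiable Lebesgue almost everywhere (Rademacher's theorem; see [9]).

(b) A Lipschitz mapping from an open subset of a separable Banach space into a reflexive Banach space is Gâteaux differentiable on a dense subset of its domain [1, 4].

(c) If a mapping between normed spaces is Lipschitz near a point and Gâteaux differentiable at it, then it is Hadamard differentiable there. That is, its difference quotients converge uniformly on compact sets of directions [13, page 19].

**THEOREM 5.1.** *For assertions about $g$, take the assumptions and the open neighbourhood $U\times V$ of Theorem 3.1. For assertions about $s$, take those of Theorem 4.1.*

(i) *If $Y$ is finite dimensional, then $g$ is Fréchet differentiable almost everywhere in $U\times V$. If $Z$ is also finite dimensional, the same holds for $s$.*

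(ii) *If $Y$ is a separable Banach space and $\operatorname{span}C=Y$, then $g$ is Hadamard differentiable on a dense subset of $U\times V$. If in addition $Z$ is a reflexive Banach space, the same holds for $s$.*

**PROOF.** For (i), apply (a) to $g$ and $s$, with derivatives and measure taken in the affine space $E\times\operatorname{span}C$. For (ii), apply (b) to $m$ and $s$. The mapping $g=p+mq$ is Gâteaux differentiable wherever $m$ is, and (c) completes the proof. ∎

## 6. Conclusions

The Lipschitz theorems of [11] come down to two applications of (1). Applied along the scalarizing line, it gives the estimate (2). Applied along a direction of the cone, it gives maximality.

The proof of Proposition 3.1 uses nothing about $f$ or $C$ beyond (H1) and the inclusion $\operatorname{span}C\subseteq Y_0$. It therefore applies to the last point of a line in any closed convex subset of a normed space, provided that the line meets the relative interior and is perturbed within the affine hull.
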